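# ON THE NUMBER OF ROUNDS IN CONVEX DECOMPOSITION: A LOWER BOUND NEARLY MATCHING THE INTERIOR-POINT BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization, over a known polytope, of the average of $K$ nondifferentiable Lipschitz convex functions, each depending on $d$ linear forms. A decomposition method queries all these functions in parallel and may compute without limit between two rounds. For fixed $d$, interior-point path following reaches accuracy $\epsilon$ in $O(\sqrt K\log(K/\epsilon))$ rounds. We prove that this is nearly optimal when $d$ is a large constant. Fix $0<\eta<1/2$, an integer $c\ge0$ and $d\ge 40(c+3)/\eta$. For large $K$ and $e^{-\sqrt K}\le\epsilon\le K^{-2}$, every randomized method making at most $K^c$ subgradient or proximal queries per function and round needs $K^{1/2-\eta}\log(1/\epsilon)$ rounds in the worst case. The hard problems are piecewise linear and have size polynomial in $K$. The same bound holds for estimating the optimal value within $\epsilon/2$.

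**Key words:** Nondifferentiable convex programming, decomposition, path following, parallel oracle complexity.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize}& f(x):=\frac1K\sum_{i=1}^K f_i(T_ix)\\ \text{subject to}& Ax=b\\ & x\ge0\end{array}$$

where $T_i\in\Re^{d\times n}$ and each $f_i:\Re^d\to\Re$ is convex. The feasible set $F$ is nonempty and bounded. The data are scaled so that each $f_i$ has Lipschitz constant 1 and $\|T_ix\|\le1$ on $F$, in the Euclidean norm. We call $x\in F$ an *$\epsilon$-solution* if $f(x)\le\min_Ff+\epsilon$.

Frenk, Sturm and Zhang [10] combined subgradients with interior-point scaling in order to solve stochastic programs and Lagrangian duals, and they ended by suggesting a path-following version of their method. Both applications have the form (P). In a stochastic program, $f_i$ is the recourse cost of a scenario. In the Lagrangian dual of a block-structured problem, $f_i$ is the support function of a block. A subgradient of $f$ is then obtained by solving $K$ independent subproblems. We ask how many such rounds are needed, and whether any method needs substantially fewer than path following.

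The model is as follows. A method knows $A$, $b$ and the $T_i$. A *query* to term $i$ is a closed proper convex function $\psi$ on $\Re^d$ with $\psi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. The answer consists of a minimizer $u$ of $f_i+\psi$, the value $f_i(u)$, and some $g\in\partial f_i(u)$ with $-g\in\partial\psi(u)$. The indicator function of a point gives a subgradient query, and a quadratic gives a proximal query. In one *round* the method submits up to $Q$ queries to every term simultaneously. Randomization and all other computations are free, and the method has to work whichever admissible answers it receives. This covers subgradient methods, multicut Benders decomposition [3], Dantzig–Wolfe column generation [6] and progressive hedging [15], for problems satisfying the assumptions above.

Interior-point theory [13] leads to iteration bounds of order $\sqrt K\log(K/\epsilon)$ for blocks of fixed size. Zhao [20] obtained such a bound for two-stage stochastic linear programs. Tran-Dinh, Kyrillidis and Cevher [18] showed that a known convex part of the problem need not contribute to the barrier parameter. There was reason to hope for much fewer rounds. In a closely related model, Dong, Jiang, Lee, Padmanabhan and Ye [9] use only $O(d\log(Kd/\epsilon))$ subgradients per term on average. Their queries, however, are chosen one after another.

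The earlier lower bounds closest to ours are of two kinds. Those of Todd and Ye [17] and of Deza, Nematollahi and Terlaky [7] concern particular classes of interior-point algorithms. Those for arbitrary parallel algorithms begin with Nemirovski [12]; see also [2, 8, 19]. In that line, Bubeck, Jiang, Lee, Li and Sidford [5] showed that about $\sqrt N$ rounds can be necessary for a convex function of $N$ variables. These constructions hide directions in a space of growing dimension, so they do not apply to terms of fixed dimension.

Our main result, Theorem 4.1, is a lower bound of

$$K^{1/2-\eta}\log(1/\epsilon)$$

rounds. It holds for fixed $\eta$, $c$ and $d\ge40(c+3)/\eta$, with $Q\le K^c$, for all large $K$ and all $e^{-\sqrt K}\le\epsilon\le K^{-2}$. In this range, therefore, no exponent of $K$ below $1/2$ is valid for every fixed $d$, and the dependence on $\log(1/\epsilon)$ is linear up to a factor $K^\eta$. The number $n$ of variables in the hard problems is polynomial in $K$, though much larger than $K$.

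In the proof, a chain of random keys is revealed one key per round, as in [12]. The difficulty is that convexity works against concealment in fixed dimension. A hidden linear piece can be switched off by mixing in a small amount of a wrong solution that uses the same term. With only about $R^2$ terms for a chain of length $R$, wrong solutions have many opportunities to do so. We assign the terms by means of earlier keys at several time scales, in such a way that a wrong solution pays for these opportunities more than it gains. The use of polynomials to obtain sets with small intersections is classical [14], and the nested time scales are reminiscent of constructions of tree codes, a notion due to Schulman [16].

Section 2 proves the upper bound in our model. Its ingredients are known, and it is included so that the two bounds can be compared exactly. The hard problems are defined in Section 3 and analyzed in Section 4. Section 5 lists what remains open.

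## 2 A path-following method

We use short steps along the central path of the entropic barrier of Bubeck and Eldan [4], whose derivatives can be estimated by sampling; compare Abernethy and Hazan [1]. In this section the constants in $O(\cdot)$ depend only on $d$. We write $\|u\|_M^2=u^TMu$, and relations such as $M'=(1+O(\delta))M$ are meant in the semidefinite order.

We need one standard fact. There is $\kappa=\kappa(d)\in(0,1)$ such that every log-concave density $\rho$ on $\Re^d$ or $\Re^{d+1}$ with mean zero and covariance $I$ satisfies

$$\rho(y)\ge\kappa\ \text{ for }\|y\|\le\kappa,\qquad \rho(y)\le\kappa^{-1}e^{-\kappa\|y\|}\ \text{ for all }y.\tag{2.1}$$

The lower bound and a uniform upper bound are contained in [11, Theorem 5.14]. If $\rho(y)\ge\rho(0)/e$, then $\rho$ is bounded below on the convex hull of $y$ and a fixed ball, which forces $\|y\|=O(1)$. Log-concavity then gives the exponential decay.

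Fix $x^0\in F$, and let $B_i$ be the ball of radius 2 around $T_ix^0$, so that $T_iF\subseteq B_i$. For $\sigma\in\Re^d$ and $t>0$, let $m_i(\sigma,t)$ and $\Sigma_i(\sigma,t)$ be the mean and covariance of the density on $B_i$ proportional to $\exp(\sigma^Tu-tf_i(u))$.

**Lemma 2.1** *Write $m=m_i(\sigma,t)$ and $\Sigma=\Sigma_i(\sigma,t)$. Let $\|h\|_\Sigma$ and $\alpha>0$ be smaller than a suitable constant depending on $d$.*

*(a) We have $\|m_i(\sigma+h,t)-m-\Sigma h\|_{\Sigma^{-1}}=O(\|h\|_\Sigma^2)$ and $\Sigma_i(\sigma+h,t)=(1+O(\|h\|_\Sigma))\Sigma$.*

*(b) Multiplying $(\sigma,t)$ by $1+\alpha$ moves $m$ by $O(\alpha)$ in the norm $\|\cdot\|_{\Sigma^{-1}}$ and changes $\Sigma$ by a factor $1+O(\alpha)$.*

*(c) If $\|u-m\|_{\Sigma^{-1}}\le\kappa$, then $tf_i(u)-\sigma^Tu\le tf_i(u')-\sigma^Tu'+O(1)$ for all $u'\in B_i$.*

PROOF.

Our density is the $u$-marginal of the density proportional to $\exp(\sigma^Tu-t\tau)$ on $\{(u,\tau):u\in B_i,\ \tau\ge f_i(u)\}$. Choose affine coordinates $y$ in which the latter has mean zero and covariance $I$, and call it $\rho$. The unit ball in $y$ projects onto the ellipsoid $\|u-m\|_{\Sigma^{-1}}\le1$.

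A change of the parameters multiplies $\rho$ by some $\exp(\tilde h^Ty)$, up to normalization. For $\|\tilde h\|\le\kappa/2$, the Laplace transform of $\rho$ is at least 1, and by (2.1) its derivatives up to order three are $O(1)$. Hence the new mean is $\tilde h+O(\|\tilde h\|^2)$ and the new covariance is $(1+O(\|\tilde h\|))I$.

In (a) we have $\|\tilde h\|=\|h\|_\Sigma$, and the displacement $\tilde h$ projects onto $\Sigma h$. In (b), $\tilde h/\alpha$ is the constant gradient of $\log\rho$. It is $O(1)$ because $\kappa\le\rho\le1/\kappa$ on the ball of radius $\kappa$. In (c), $u$ is the projection of a point of that ball, where $\rho\ge\kappa^2\sup\rho$.

□

Let $\delta\le\kappa$ be a small positive constant depending on $d$. We call $(x,\sigma_1,\dots,\sigma_K,t)$ *centered* if $x$ minimizes $\sum_i\sigma_i^TT_ix$ over $F$ and the *residual* satisfies

$$\Big(\sum_i\|T_ix-m_i\|^2_{\Sigma_i^{-1}}\Big)^{1/2}\le\delta,$$

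with $m_i$ and $\Sigma_i$ evaluated at $(\sigma_i,t)$. Summing Lemma 2.1(c) with $u=T_ix$ and $u'=T_ix^*$, where $x^*$ is optimal, shows that a centered point has

$$f(x)-f(x^*)=O(1/t).\tag{2.2}$$

Put $\alpha=\delta^2/\sqrt K$, and start from $x=x^0$, $\sigma_i=0$, $t=\alpha$. The densities are then uniform up to a factor $1+O(\alpha)$. The residual is therefore $O(\delta^2)$, and the point is centered. One iteration consists of three steps.

1. Multiply $t$ and all $\sigma_i$ by $1+\alpha$.
2. Use one round to obtain estimates $\hat m_i,\hat\Sigma_i$ of the new $m_i,\Sigma_i$.
3. Let $x'$ minimize $\sum_i\big(\sigma_i^TT_ix'+\frac12\|T_ix'-\hat m_i\|^2_{\hat\Sigma_i^{-1}}\big)$ over $F$. Put $h_i=\hat\Sigma_i^{-1}(T_ix'-\hat m_i)$, and replace $x$ by $x'$ and $\sigma_i$ by $\sigma_i+h_i$.

**Lemma 2.2** *Suppose that the current point is centered and that matrices $M_i=(1+O(\delta))\Sigma_i$ are known. Step 2 can be carried out with $Q$ function values per term so that, with probability $1-O(K/(\delta^4Q))$, the new point is centered and the $\hat\Sigma_i$ can serve as the next $M_i$.*

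PROOF.

By Lemma 2.1(b), the residual after Step 1 is at most $2\delta$. In the coordinates $u=T_ix+M_i^{1/2}\zeta$, the $i$-th density has mean $O(\delta)$ and covariance $(1+O(\delta))I$. By (2.1), its ratio $W$ to the fixed density proportional to $e^{-\kappa\|\zeta\|/2}$ is $O(1)$.

Draw $Q$ points from this fixed density and evaluate $f_i$ there. The sample averages of $W$, $W\zeta$ and $W\zeta\zeta^T$ have mean squared error $O(1/Q)$. By Markov's inequality, with the stated probability their squared errors sum over all $i$ to at most $\delta^4$. The unknown normalizing factor in $W$ cancels when we divide by the average of $W$. This gives estimates with

$$\sum_i\|\hat m_i-m_i\|^2_{\Sigma_i^{-1}}=O(\delta^4),\qquad\hat\Sigma_i=(1+O(\delta^2))\Sigma_i.$$

The optimality condition in Step 3 says that $x'$ minimizes the linear function $\sum_i(\sigma_i+h_i)^TT_i(\cdot)$ over $F$. Together with the corresponding property of $x$, this yields $\sum_ih_i^TT_i(x'-x)\le0$. Hence

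$$\sum_i\|h_i\|^2_{\hat\Sigma_i}=\sum_ih_i^T(T_ix'-\hat m_i)\le\sum_ih_i^T(T_ix-\hat m_i),$$

and the Cauchy–Schwarz inequality gives $\sum_i\|h_i\|^2_{\Sigma_i}=O(\delta^2)$. By Lemma 2.1(a),

$$T_ix'-m_i(\sigma_i+h_i,t)=(\hat m_i-m_i)+(\hat\Sigma_i-\Sigma_i)h_i+O(\|h_i\|^2_{\Sigma_i}),$$

where the last term is measured in $\|\cdot\|_{\Sigma_i^{-1}}$, and the covariances change by a factor $1+O(\delta)$. The new residual is thus $O(\delta^2)$, which is at most $\delta$ for small $\delta$.

□

In the first iteration we take for $M_i$ the covariance of the uniform distribution on $B_i$. Combining (2.2) with a union bound over the iterations gives the upper bound.

**Theorem 2.1** *For fixed $d$ and $0<\epsilon\le1/2$, the method finds an $\epsilon$-solution of (P) with probability at least $2/3$ in $N=O(\sqrt K\log(K/\epsilon))$ rounds, using $Q=O(KN)$ function values per term and round.*

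## 3 A family of hard problems

Fix positive integers $D$ and $k$, and let $q$ be a prime which is large in terms of $D$ and $k$. Put

$$R=q^D,\qquad K_0=q^{2D+12},\qquad Z=q^{D+11},\qquad\gamma=1/Z.$$

Choose an integer $P$ with $1\le P\le R$, and put $S=PR$. We construct problems with $K_0$ terms of dimension $2k+2$ that require $S$ rounds. The scaling required in (P) is postponed to the end of Section 4.

A *key* is a vector $a\in\{0,\dots,q-1\}^k$. We also read $a$ as the coefficient vector of a polynomial $a(\cdot)$ of degree less than $k$ over the field $\mathbb F_q$. Two different keys have squared distance between $1$ and $kq^2$, and their polynomials agree at fewer than $k$ points.

Let $\Gamma=2kq^2$. For a pair of keys, define a vector and a linear function on $\Re^{2k+2}$ by

$$z(a,a')=\big(1,\ a,\ a',\ \|a'\|^2-\Gamma\|a\|^2\big),$$

$$\ell_{a,a'}(\tau,u,u',\theta)=\big(\|a'\|^2-\Gamma\|a\|^2\big)\tau+2\Gamma a^Tu-2a'^Tu'+\theta.$$

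Expanding the squares gives

$$\ell_{a,a'}(z(w,w'))=\|w'-a'\|^2-\Gamma\|w-a\|^2.\tag{3.1}$$

The absolute value of (3.1) is at most $2k^2q^4\le q^5$. The vectors $z(a,a')$ and the gradients of the $\ell_{a,a'}$ also have norm at most $q^5$. Define

$$\varphi=\max\Big\{0,\ \max\tfrac12(\ell_{a,a'}+\ell_{\bar a,\bar a'})\Big\},$$

where the inner maximum is over all keys $a,a',\bar a,\bar a'$ with $a\ne\bar a$. We say that a point $u$ *names* the key $a$ if $\ell_{a,a'}(u)>\varphi(u)$ for some $a'$.

**Lemma 3.1** *The function $\varphi$ vanishes at every $z(w,w')$. Every point names at most one key.*

PROOF.

If $a\ne\bar a$, then $w$ differs from one of them, so by (3.1) the sum $\ell_{a,a'}+\ell_{\bar a,\bar a'}$ is at most $2kq^2-\Gamma=0$ at $z(w,w')$. If $u$ named two keys, the average of the two linear functions would exceed $\varphi(u)$, contrary to the definition of $\varphi$.

□

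A *sequence* is a list of keys $w=(w_0,\dots,w_S)$ with $w_0=0$. *Step* $s$, for $0\le s<S$, leads from $w_s$ to $w_{s+1}$. *Epoch* $p$, for $0\le p<P$, consists of the steps $pR\le s<(p+1)R$.

Write $s_r$ and $p_r$ for the digits of $q^r$ in the base $q$ expansions of $s$ and $p$, and put $[s]_r=q^r\lfloor s/q^r\rfloor$. The *address* of $w$ at a step $s$ of epoch $p$ is

$$\beta_s(w)=\big(w_{[s]_{r+1}}(s_r)+p_r\big)_{r=0,\dots,D-1}\in\mathbb F_q^D.\tag{3.2}$$

Thus component $r$ uses the key that $w$ had at the beginning of the current interval of length $q^{r+1}$.

The terms are indexed by $\{0,\dots,R-1\}\times\mathbb F_q^D\times\mathbb F_q^6\times\mathbb F_q^6$, a set of size $K_0$. At step $s$ the sequence $w$ *visits* the $q^6$ terms

$$\big(s\bmod R,\ \ \beta_s(w),\ \ j,\ \ (w_s(j_1),\dots,w_s(j_6))\big),\qquad j\in\mathbb F_q^6.\tag{3.3}$$

Within an epoch, a given term can be visited at only one step. If two steps, of the same or of different sequences, start from different keys, then they visit fewer than $k^6$ common terms.

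Next we define the feasible set. Form a layered network whose nodes in layer $s$ are the possible tuples $(w_{[s]_0},\dots,w_{[s]_D})$. Each $[s+1]_r$ equals $[s]_r$ or $s+1$, so a node and the key $w_{s+1}$ determine the next node. We draw one arc for each such choice. The paths from layer $0$ to layer $S$ correspond exactly to the sequences. An arc $e$ of step $s$ determines the vector $z_e=z(w_s,w_{s+1})$ and the visited terms (3.3).

The variables $x=(\xi,y)$ are a nonnegative unit flow $\xi$ from layer $0$ to layer $S$, and numbers $y_{ei}$ with $0\le y_{ei}\le\xi_e$ for each arc $e$ and each term $i$ that it visits. Let $E_{ip}$ be the set of arcs of epoch $p$ that visit $i$, and put

$$X_{ip}=\sum_{e\in E_{ip}}\xi_e,\qquad Y_{ip}=\sum_{e\in E_{ip}}y_{ei}.$$

We impose the constraints

$$X_{ip}\le Y_{i0}+\dots+Y_{ip}\le1\qquad\text{for all }i,p,\tag{3.4}$$

and we define

$$T_ix=\sum_{p=0}^{P-1}\gamma^p\sum_{e\in E_{ip}}y_{ei}z_e.\tag{3.5}$$

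For a single path, (3.4) says that only the first visit to a term is recorded in $y$. This lets all epochs share the same terms.

After adding slack variables, the constraints define a polytope $F$ in standard form, on which $\|T_ix\|\le q^5$. There are at most $Sq^{k(D+2)}$ arcs. Hence $F$, the $T_i$ and $\varphi$ have encoding length polynomial in $K_0$. All these data are known to the method.

The unknown part is a sequence $v$. A term *belongs* to step $s$ if $v$ visits it at step $s$ and at no earlier step. Problem $\mathrm P(v)$ is to minimize $G(x)=\sum_if_i(T_ix)$ over $F$, where

$$f_i=\begin{cases}\max\{\varphi,\ \ell_{v_s,v_{s+1}}\}&\text{if $i$ belongs to step $s$,}\\ \varphi&\text{if $v$ never visits $i$.}\end{cases}\tag{3.6}$$

Its optimal value is zero. Indeed $G\ge0$. Now send the flow along $v$, and put $y_{ei}=1$ exactly when $e$ is on this path and $i$ belongs to its step. Then (3.4) holds, and $G=0$ by Lemma 3.1, (3.1) and positive homogeneity.

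We call $v$ *regular* if at least $q^6-qk^6$ terms belong to every step. From now on $v_1,\dots,v_S$ are independent and uniformly distributed.

**Lemma 3.2** *The probability that $v$ is not regular is at most $R^2/q!+(S+1)^2/q^k$.*

PROOF.

Fix $0\le s<R$ and $\beta\in\mathbb F_q^D$. The events $\beta_{pR+s}(v)=\beta$, for $1\le p<P$, depend on disjoint sets of keys and are therefore independent. The vector $\beta_{pR+s}(v)-(p_r)_r$ has the same distribution for all these $p$, and the digit vectors $(p_r)_r$ are distinct. So the probabilities of the events sum to at most 1, and $q$ or more of them occur with probability at most $1/q!$.

There are $R^2$ pairs $(s,\beta)$. Thus, except with probability $R^2/q!$, at most $q$ epochs (epoch 0 included) share an address at any position $s$. Except with probability $(S+1)^2/q^k$, all keys of $v$ are distinct. When both statements hold, at most $qk^6$ of the terms visited at any step have been visited before.

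□

## 4 The lower bound

The argument has three stages. We first show that a single wrong sequence has positive cost. We then deduce that a nearly optimal point identifies the last key $v_S$. Finally we show that $v_S$ cannot be learned in fewer than $S$ rounds.

Compare two sequences $w$ and $v$ within one epoch. A step $s$ is *exposed* if $\beta_s(w)=\beta_s(v)$. An exposed step is

- a *departure* if $w_s=v_s$ and $w_{s+1}\ne v_{s+1}$;
- a *collision* if $w_s\ne v_s$.

By (3.1), departures raise the hidden linear pieces and collisions lower them. The next lemma is the central estimate. It bounds the number of collisions per departure by a constant multiple of $q$, although the epoch has $q^D$ steps.

**Lemma 4.1** *Suppose that $w_{pR}=v_{pR}$ and that $w_s\ne v_s$ for some $pR<s\le(p+1)R$. Then the numbers of departures and collisions in epoch $p$ satisfy*

$$N_{\rm dep}\ge1,\qquad N_{\rm col}\le Dk^{D-1}q\,N_{\rm dep}.$$

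PROOF.

A *window* of level $r$, for $0\le r\le D$, is a set of $q^r$ consecutive steps of the epoch whose first step $\tau$ is divisible by $q^r$. The windows form a tree. Its root is the epoch, its leaves are the steps, and each inner node has $q$ children, numbered $0,\dots,q-1$.

Components $r,\dots,D-1$ of the address (3.2) are constant on a window of level $r$. Call the window *open* if these components are the same for $w$ and $v$, and *correct* if $w_\tau=v_\tau$. The root is open and correct, and a leaf is open exactly when it is exposed.

By (3.2), child number $l$ of a window with first step $\tau$ is open if and only if the window is open and $w_\tau(l)=v_\tau(l)$. Consequently:

(i) all children of an open correct window are open;

(ii) an incorrect window has fewer than $k$ open children.

Let $W$ be an open correct window containing a step $s$ with $w_{s+1}\ne v_{s+1}$, and take the first such $s$. The two sequences agree from the beginning of $W$ up to index $s$. Hence all windows on the way from $W$ down to $s$ are correct, and by (i) they are open. Thus $s$ is a departure. Applied to the root, this gives $N_{\rm dep}\ge1$.

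Now assign each collision to the smallest correct window $W$ containing it. A collision is an open incorrect leaf, so $W$ is open and has level at least 1. The sequences agree at the first step of $W$ and differ at a later one, so $W$ contains a departure by the preceding paragraph.

All windows strictly below $W$ on the way to the collision are incorrect. There are $q$ choices for the first of them and, by (ii), fewer than $k$ choices for each subsequent one. Hence at most $qk^{D-1}$ collisions are assigned to $W$. Each departure lies in only $D$ windows of level at least 1, and the bound follows.

□

Suppose that for every step $s$ we have selected a set $J_s$ of at least $q^6/3$ terms belonging to $s$. This is possible if $v$ is regular. Define

$$C_p(w)=\sum_{s\text{ in epoch }p}\#\{i\in J_s:\ w\text{ visits $i$ at step }s\}\cdot\ell_{v_s,v_{s+1}}(z(w_s,w_{s+1})).$$

We always have $|C_p(w)|\le Rq^6q^5=Z$. Also $C_p(w)=0$ if $w_s=v_s$ for all $pR\le s\le(p+1)R$.

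A step that is not exposed contributes zero to $C_p(w)$. By (3.1), an exposed step with $w_s=v_s$ contributes a nonnegative amount, and at least $q^6/3$ if it is a departure. At a collision fewer than $k^6$ terms are shared, so the contribution is at least $-2k^8q^4$. Under the hypothesis of Lemma 4.1 we obtain, for large $q$,

$$C_p(w)\ge N_{\rm dep}\big(q^6/3-2Dk^{D+7}q^5\big)\ge2.\tag{4.1}$$

We now pass from single sequences to arbitrary feasible points.

**Lemma 4.2** *Let the $f_i$ be any nonnegative functions with $f_i\ge\ell_{v_s,v_{s+1}}$ for all $s$ and all $i\in J_s$. If $x\in F$ satisfies*

$$G(x)=\sum_if_i(T_ix)<\tfrac12K_0^{-2(P-1)},$$

*then more than half of the flow $\xi$ ends at nodes whose last key is $v_S$.*

PROOF.

Write $\xi$ as a convex combination of paths, and regard this combination as the distribution of a random sequence $w$. Let $\Lambda_p$ be the probability that $w_s\ne v_s$ for some $s\le(p+1)R$, with $\Lambda_{-1}=0$. Put

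$$\Theta_p=\sum_{p'<p}\gamma^{p'-p}\Lambda_{p'}\ \ge\ \sum_{p'<p}\Lambda_{p'}.$$

Take a step $s$ of epoch $p$ and a term $i\in J_s$. The number $X_{ip'}$ is the probability that $w$ visits $i$ in epoch $p'$. Since $v$ visits $i$ in epoch $p$ and not before,

$$Y_{ip'}\le X_{ip'}\le\Lambda_{p'}\quad(p'<p),\qquad X_{ip}\ge1-\Lambda_p.$$

Together with (3.4), this gives

$$X_{ip}-Y_{ip}\le\sum_{p'<p}Y_{ip'}\le\Theta_p,\qquad\sum_{p'>p}Y_{ip'}\le1-X_{ip}\le\Lambda_p.$$

Apply $\ell=\ell_{v_s,v_{s+1}}$ to (3.5), divide by $\gamma^p$, and use $|\ell(z_e)|\le q^5$. The earlier epochs contribute at least $-q^5\Theta_p$, and the later ones at least $-q^5\gamma\Lambda_p$. Replacing $y_{ei}$ by $\xi_e$ in epoch $p$ changes the result by at most $q^5\Theta_p$. Therefore

$$\gamma^{-p}f_i(T_ix)\ge\sum_{e\in E_{ip}}\xi_e\,\ell(z_e)-q^5(2\Theta_p+\gamma\Lambda_p).$$

Sum over the selected terms of epoch $p$, of which there are at most $Rq^6$. The remaining terms are nonnegative and $Z\gamma=1$, so

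$$\gamma^{-p}G(x)\ge\mathbb E\,C_p(w)-2Z\Theta_p-\Lambda_p.\tag{4.2}$$

With probability $\Lambda_p-\Lambda_{p-1}$, the first difference between $w$ and $v$ has its index in $(pR,(p+1)R]$, and then (4.1) applies. With probability $\Lambda_{p-1}$ it occurs earlier, and then $C_p(w)\ge-Z$. Otherwise $C_p(w)=0$. Hence

$$\mathbb E\,C_p(w)\ge2(\Lambda_p-\Lambda_{p-1})-Z\Lambda_{p-1}\ge2\Lambda_p-2Z\Theta_p.$$

Substitution in (4.2) yields

$$\gamma^p\Lambda_p\le G(x)+4Z\sum_{p'<p}\gamma^{p'}\Lambda_{p'}.$$

By induction $\gamma^p\Lambda_p\le(1+4Z)^pG(x)$, and thus

$$\Lambda_p\le(5Z^2)^pG(x)\le K_0^{2p}G(x).$$

In particular $\Lambda_{P-1}<1/2$, so $w=v$ with probability greater than $1/2$.

□

To treat the optimal value we introduce a companion problem $\mathrm P'(v)$. By some fixed rule, choose a key $v_S'\ne v_S$ and split the terms belonging to step $S-1$ into two parts whose sizes differ by at most one. On the second part, replace $v_S$ by $v'_S$ in (3.6).

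If $v$ is regular, both parts have at least $q^6/3$ elements. Which terms belong to a step does not depend on the last key. Lemma 4.2 therefore applies to $\mathrm P'(v)$ twice: once with last key $v_S$ and the first part as $J_{S-1}$, and once with $v'_S$ and the second part. The two conclusions are incompatible. Hence, for regular $v$,

$$\text{the optimal value of }\mathrm P'(v)\text{ is at least }\tfrac12K_0^{-2(P-1)}.\tag{4.3}$$

It remains to limit what a method can learn. For each query $\psi$, fix an admissible answer $(u,\varphi(u),g)$ for the function $\varphi$, and call it the *default answer*. If $f_i(u)=\varphi(u)$, the default answer is also admissible for $f_i$, because $f_i\ge\varphi$ implies $g\in\partial f_i(u)$. We let the oracle return it in this case. Otherwise the oracle returns an admissible answer determined by $f_i$ and $\psi$.

**Lemma 4.3** *Consider a method that uses at most $S-1$ rounds, with at most $Q$ queries per term and round. There is a function of its random choices and of $v_1,\dots,v_{S-1}$ which equals its output on both $\mathrm P(v)$ and $\mathrm P'(v)$, except with probability $S^2K_0Q/q^k$.*

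PROOF.

Fix the random choices of the method and run it against a simulated oracle. In round $r$, this oracle gives the true answer for terms belonging to steps $0,\dots,r-1$, and the default answer for all other terms. Since $r\le S-1$, the simulation is the same for both problems.

The rule used in round $r$ depends only on $v_1,\dots,v_r$. By induction, the queries of round $r$ depend only on $v_1,\dots,v_{r-1}$, and the output depends only on $v_1,\dots,v_{S-1}$.

A simulated answer in round $r$ can differ from the true one, in either problem, only if the term belongs to a step $s\ge r$ and the point $u$ of the default answer names $v_s$. By Lemma 3.1, $u$ names at most one key. The keys $v_r,\dots,v_{S-1}$ are uniform and independent of $u$, so this happens with probability at most $S/q^k$. There are at most $SK_0Q$ queries. If none of them is answered wrongly, the true runs coincide with the simulated one.

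□

We now choose the parameters. Given $0<\eta<1/2$ and an integer $c\ge0$, let

$$D=\lceil6/\eta\rceil,\qquad k=(c+3)(2D+12).$$

Then $2k+2\le40(c+3)/\eta$. Any larger dimension $d$ is reached by adding unused coordinates. For large $K$, Bertrand's postulate gives a large prime $q$ with

$$2^{-2D-12}K\le K_0\le K.$$

For $e^{-\sqrt K}\le\epsilon\le K^{-2}$, put

$$P=\min\Big\{R,\ \Big\lfloor\frac{\log(1/\epsilon)}{2\log K}\Big\rfloor\Big\}\ge1.$$

Divide all $f_i$ and all $T_i$ by $q^5$, and add $K-K_0$ zero terms. The resulting problems satisfy the assumptions of (P), and their objective is $f=G/(Kq^{10})$. Since $\epsilon\le K^{-2P}$ and $q^{10}<K/2$,

$$f(x)\le\epsilon\quad\Longrightarrow\quad G(x)<\tfrac12K^{2-2P}\le\tfrac12K_0^{-2(P-1)}.\tag{4.4}$$

Let $Q\le K^c$. We have $S\le R^2=K_0q^{-12}$ and $q^k=K_0^{c+3}$. So the exceptional probabilities in Lemmas 3.2 and 4.3 tend to zero as $K\to\infty$, uniformly in $\epsilon$.

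Consider a method using fewer than $S$ rounds. If $v$ is regular, then by (4.4) and Lemma 4.2 an $\epsilon$-solution of $\mathrm P(v)$ sends more than half of its flow to the key $v_S$. A given point does this for at most one key, and the simulated output is independent of $v_S$. The probability of finding an $\epsilon$-solution is therefore $o(1)$.

Suppose instead that the method estimates the optimal value. For regular $v$, this value is zero for $\mathrm P(v)$ and exceeds $\epsilon$ for $\mathrm P'(v)$, by (4.3) and (4.4). The simulated output cannot be within $\epsilon/2$ of both. Hence the two success probabilities sum to at most $1+o(1)$. For either task, averaging over $v$ produces a fixed problem on which the method succeeds with probability less than $2/3$.

Finally we estimate $S$. For large $K$ we have $R/\sqrt K\le q^{-6}\le1/(4\log K)$. Since $\log(1/\epsilon)\le\sqrt K$, it follows that $P\ge(R/\sqrt K)\log(1/\epsilon)$. Therefore

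$$S\ge\frac{K_0q^{-12}}{\sqrt K}\log\frac1\epsilon\ \ge\ 2^{-2D-12}K^{\frac12-\frac6{D+6}}\log\frac1\epsilon\ \ge\ K^{\frac12-\eta}\log\frac1\epsilon$$

for large $K$, because $6/(D+6)<\eta$. This proves the main result.

**Theorem 4.1** *Fix $0<\eta<1/2$, an integer $c\ge0$ and an integer $d\ge40(c+3)/\eta$. Let $K$ be sufficiently large and let $e^{-\sqrt K}\le\epsilon\le K^{-2}$. There is a finite family of piecewise linear problems (P), with common data $A,b,T_1,\dots,T_K$ and encoding length polynomial in $K$, with the following property.*

*Suppose that a randomized method makes at most $K^c$ queries per term and round, and finds an $\epsilon$-solution of each problem in the family with probability at least $2/3$. Then in the worst case it uses at least*

$$K^{1/2-\eta}\log(1/\epsilon)$$

*rounds. The same holds for a method that only estimates the optimal value within $\epsilon/2$.*

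In this range of $\epsilon$, the method of Section 2 uses $Q=O(K^2)$, and $\log(K/\epsilon)\le\frac32\log(1/\epsilon)$. The two theorems thus combine as follows.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, with $c\ge3$ and $Q=K^c$, the optimal worst-case number of rounds for finding an $\epsilon$-solution of (P) lies between $K^{1/2-\eta}\log(1/\epsilon)$ and $C\sqrt K\log(1/\epsilon)$, where $C$ depends only on $d$.*

## 5 Concluding remarks

For terms of large fixed dimension, and in the stated range of accuracies, the iteration bound of path following is within a factor $O(K^\eta)$ of what the problem itself demands. Stronger master problems, stabilization, polynomially many cuts per round and proximal subproblems cannot improve on it by more than that factor. In the hard problems each $f_i$ is the support function of a polytope with at most one unknown vertex. The obstruction is therefore already present when one computes a Lagrangian bound.

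Three restrictions remain. Theorem 4.1 says nothing for small $d$, and we have not tried to optimize the constant 40. For $\epsilon<e^{-\sqrt K}$ it gives only $K^{1-\eta}$ rounds, because each term hides just one linear piece. Finally, the known polytope has far more than $K$ inequalities. If these are counted as terms too, the lower bound is still polynomial in their total number, but with a smaller exponent. We do not know whether the exponent $1/2$ can be approached with $n=K^{1+o(1)}$.

## References

[1] J. Abernethy and E. Hazan (2016), Faster convex optimization: simulated annealing with an efficient universal barrier, *Proceedings of the 33rd International Conference on Machine Learning*.

[2] E. Balkanski and Y. Singer (2018), Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization, arXiv:1808.03880.

[3] J.R. Birge and F.V. Louveaux (1988), A multicut algorithm for two-stage stochastic linear programs, *European Journal of Operational Research* 34, 384-392.

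[4] S. Bubeck and R. Eldan (2015), The entropic barrier: a simple and optimal universal self-concordant barrier, *Proceedings of the 28th Conference on Learning Theory*.

[5] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford (2019), Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

[6] G.B. Dantzig and P. Wolfe (1960), Decomposition principle for linear programs, *Operations Research* 8, 101-111.

[7] A. Deza, E. Nematollahi and T. Terlaky (2008), How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming* 113, 1-14.

[8] J. Diakonikolas and C. Guzmán (2018), Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

[9] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye (2022), Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

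[10] J.B.G. Frenk, J.F. Sturm and S. Zhang (1998), An interior-point based subgradient method for nondifferentiable convex optimization, *Optimization Methods and Software* 10, 197-215.

[11] L. Lovász and S. Vempala (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* 30, 307-358.

[12] A. Nemirovski (1994), On parallel complexity of nonsmooth convex optimization, *Journal of Complexity* 10, 451-463.

[13] Y. Nesterov and A. Nemirovskii (1994), Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia.

[14] N. Nisan and A. Wigderson (1994), Hardness vs randomness, *Journal of Computer and System Sciences* 49, 149-167.

[15] R.T. Rockafellar and R.J.-B. Wets (1991), Scenarios and policy aggregation in optimization under uncertainty, *Mathematics of Operations Research* 16, 119-147.

[16] L.J. Schulman (1996), Coding for interactive communication, *IEEE Transactions on Information Theory* 42, 1745-1756.

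[17] M.J. Todd and Y. Ye (1996), A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research* 62, 233-252.

[18] Q. Tran-Dinh, A. Kyrillidis and V. Cevher (2014), An inexact proximal path-following algorithm for constrained convex minimization, *SIAM Journal on Optimization* 24, 1718-1745.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro (2018), Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, arXiv:1805.10222.

[20] G. Zhao (2001), A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs, *Mathematical Programming* 90, 507-536.
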